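# Maximum Margin Similarity with an Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Chu, Wang and Huang bounded the hinge loss of a linear classifier in a similarity-induced space by the hinge loss $H$ of the similarity margins of $n$ data points. Their classifier uses all $n$ labels, so a semi-supervised learner cannot construct it. We show that hinge loss $(1+\epsilon)H+O(\log(1/\delta)/(\epsilon\gamma n))$ at margin $\gamma$ can be attained with probability $1-\delta$ by convex optimization, from a number of random labels that depends on neither $n$ nor $H$. For positive semidefinite similarities, the necessary and sufficient number is $\Theta(\gamma^{-1}\log(1/\gamma)+(\epsilon\gamma)^{-1}\log(1/\delta))$. For arbitrary bounded similarities, $O((\epsilon\gamma)^{-2}\log(1/\delta))$ labels suffice, which is optimal at fixed confidence for classifiers of bounded norm.

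## 1 Introduction

The maximum margin similarity framework of Yang et al. [1] labels a data set by minimizing the hinge loss $H$ of its similarity margins. It is justified by their Theorem 1. For $\delta_1=\delta_2=\delta_3=\delta$, that theorem provides a linear classifier with population hinge loss at most
$$H+O\big(\gamma^{-1}\sqrt{\log(n/\delta)/n}\big)+\delta(1+1/\gamma).$$
Here $H$ is computed from the true labels, and the weights of the classifier are proportional to those labels. The theorem does not say whether a learner who sees only a few labels can do as well. We prove that it can, with a smaller remainder, and we determine how many labels it needs.

Two lines of earlier work give the strongest comparable guarantees that we know. First, the classifier of [1] is the mean classifier [2], which is uniformly stable. Klochkov and Zhivotovskiy [3, Theorem 1.2] therefore give the bound $(1+\epsilon)H+O(\log n\log(1/\delta)/(\epsilon\gamma n))$, and the inequality of Nguyen-Cung and Nguyen [4] removes the factor $\log n$. This still requires all $n$ labels. Second, the landmark theorems of Balcan, Blum and Srebro [5] and Kar and Jain [6] reach additive excess hinge loss $\alpha$ with about $(\alpha\gamma)^{-2}$ landmarks. They also cover weighted margins, which we do not treat. A factor $1+\epsilon$ corresponds to $\alpha=\epsilon H$, so their count diverges as $H\to0$. Our theorem matches the fully supervised bound with a label count free of both $n$ and $H$. For kernels, its dependence on $1/(\epsilon\gamma)$ is linear instead of quadratic.

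Our algorithm uses pseudo-labels as control variates, as in prediction-powered inference [7] and doubly robust self-training [8], and refreshes them in the manner of variance-reduced optimization [9]. Learning from an estimate of the label mean appears in [10]. The observation we add is that similarity margins convert a better estimate of this mean into better pseudo-labels, which then reduce the variance of the next estimate. Frei et al. [11] obtained label counts independent of the target error for certain mixture models. Our result holds for every distribution.

## 2 Maximum Margin Similarity

We fix the notation, state the main theorem, and then describe the algorithm.

### 2.1 Notations

Let $S:\mathbb R^d\times\mathbb R^d\to[-1,1]$ be measurable. The data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d. from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. The learner sees $x_1,\dots,x_n$ and only the first $l\le n$ labels. Put $\mathbf y=(y_1,\dots,y_n)$, and for $u\in\mathbb R^n$ define
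$$F_{\mathcal D}(x)=\tfrac1{\sqrt n}\big(S(x,x_1),\dots,S(x,x_n)\big),\qquad f_u=\frac1n\sum_{j}u_jS(\cdot,x_j)=\Big\langle \frac u{\sqrt n},F_{\mathcal D}(\cdot)\Big\rangle .$$
With $\varphi(z)=\max\{0,1-z\}$, the population and empirical hinge losses at margin $\gamma$ are
$$L(f)=\mathbb E_{(x,y)\sim P}\,\varphi\big(yf(x)/\gamma\big),\qquad \hat L(f)=\frac1n\sum_i\varphi\big(y_if(x_i)/\gamma\big).$$
The similarity margin of $x_i$ is $\gamma_i=y_if_{\mathbf y}(x_i)$. The hinge loss of the similarity margins is $H=H_{\gamma,\mathcal D}=\hat L(f_{\mathbf y})$.

We write $\|u\|_p=(\frac1n\sum_i|u_i|^p)^{1/p}$, and apply this norm to a function through its values at $x_1,\dots,x_n$. The supremum norm on $\mathbb R^d$ is $\|f\|_\infty$, and the Euclidean norm of a weight vector is $|\beta|$. For $h\in\{-1,1\}^n$, $\operatorname{err}(h)$ is the fraction of indices with $h_i\ne y_i$. We set $\operatorname{sign}0=1$.

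We call $S$ a *kernel* if it is symmetric and positive semidefinite, with a separable reproducing kernel Hilbert space. The norm of this space is $\|\cdot\|_S$, and $\|f\|_\infty\le\|f\|_S$. The similarity used in the experiments of [1] is a kernel. The letter $C$ denotes absolute constants.

### 2.2 Theoretical Guarantee

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\gamma,\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Suppose that either*

*(a) $S$ is a kernel and $\displaystyle l\ge\frac C\gamma\Big(\log\frac1\gamma+\frac1\epsilon\log\frac1\delta\Big)$, or*

*(b) $S$ is arbitrary and $\displaystyle l\ge\frac{C}{\epsilon^2\gamma^2}\log\frac1\delta$.*

*Then the algorithm of Section 2.3 returns a soft labeling $\hat\ell\in[-1,1]^n$ such that, with probability at least $1-\delta$, the vector $\hat\beta=(1+\epsilon/2)\hat\ell/\sqrt n$ satisfies*
$$\mathbb E_{(x,y)\sim P}\Big[\max\Big\{0,1-\frac{y\langle\hat\beta,F_{\mathcal D}(x)\rangle}{\gamma}\Big\}\Big]\le(1+\epsilon)H_{\gamma,\mathcal D}+\frac{C\log(1/\delta)}{\epsilon\gamma n}.\tag{1}$$

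The proof is given in Section 4. The algorithm does not need to know $H$. We have $|\hat\beta|\le1+\epsilon/2$, and by convexity, dropping the factor $1+\epsilon/2$ adds at most $\epsilon/2$ to the loss.

To compare with [1], take $\epsilon$ to be a large constant multiple of $\gamma^{-1}\sqrt{\log(1/\delta)/n}$. In the nontrivial range $\epsilon,H\le1$, case (b) applies with $l=n$ and gives
$$H+O\big(\gamma^{-1}\sqrt{\log(1/\delta)/n}\big).$$
Up to constants, this is the bound of [1] without the $\log n$ and without the term $\delta_3(1+1/\gamma)$. For kernels, case (a) gives the same bound from only $O(\sqrt{n\log(1/\delta)}+\gamma^{-1}\log(1/\gamma))$ labels.

### 2.3 An Algorithm for Semi-Supervised Learning

We may assume that labels are revealed at indices $I_1,\dots,I_l$ that are i.i.d. uniform on $\{1,\dots,n\}$ and independent of $\mathcal D$. To arrange this, draw such indices and reorder the data, by a permutation depending only on them, so that labeled points occupy all the drawn positions. The reordered sample is i.i.d. and independent of the indices, and $H$ is unchanged. A *batch* is a block of previously unused terms of this sequence, counted with multiplicity.

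Given pseudo-labels $h\in\{-1,1\}^n$ and a batch $B$, an unbiased estimate of $f_{\mathbf y}$ is
$$g=f_h+\frac1{|B|}\sum_{i\in B}(y_i-h_i)S(\cdot,x_i).\tag{2}$$
A *round* computes $g$ and replaces $h$ by $R(g)$, defined as follows.

- In case (a), $R(g)=\operatorname{sign}\ell$, where $\ell$ minimizes $\|f_\ell-2g\|_S$ over $[-1,1]^n$.
- In case (b), $R(g)_i=\operatorname{sign}g(x_i)$.

Let $C_1,C_2,C_3$ be large absolute constants, and let $c_0\le\frac12$ be a small one, chosen last. Put
$$t=\log\frac{20}\delta,\qquad\theta=c_0\epsilon,\qquad\tau=\theta\gamma,\qquad m=\begin{cases}\lceil t/\tau\rceil&\text{in case (a),}\\ \lceil t/\tau^2\rceil&\text{in case (b).}\end{cases}$$

**Step 1.** Start from $h^0=(1,\dots,1)$ and perform $K$ rounds to get $h^1,\dots,h^K$.

- In case (a), $K=\lceil\log_2(e^t/\gamma)\rceil$ and every batch has size $\lceil16/\gamma\rceil$.
- In case (b), $K=\lceil\log_4(1/\gamma)\rceil$ and the batch used with $h^k$ has size $\lceil C_1(t+k)2^{-k}\gamma^{-2}\rceil$.

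Keep the $h^k$ with the fewest mistakes on a batch of size $\lceil(t+\log(K+1))/\gamma\rceil$.

**Step 2.** Perform one more round with batch size $m$, and call the result $h$. On another batch of size $m$, compute $g$ from (2) and the fraction $\hat\eta$ of mistakes of $h$. Set $b=2\hat\eta+C_2\tau$.

**Step 3, case (a).** Put $\rho^2=C_3b\tau$, $\alpha=\gamma/m$ and
$$W=\{f_\ell:\ell\in[-1,1]^n,\ \|f_\ell-g\|_S\le\rho\}.$$
If $W$ is empty, return $h$. Otherwise set $v_0=g$, and for $k=1,\dots,m$ compute
$$w_k=\arg\min_{f\in W}\ \frac1n\sum_i\varphi\big(h_if(x_i)/\gamma\big)+\frac1{2\alpha}\|f-v_{k-1}\|_S^2 .$$
The optimality conditions supply multipliers $\mu_i\in\partial\varphi(h_iw_k(x_i)/\gamma)\subseteq[-1,0]$ for which $p_k=\frac1{n\gamma}\sum_i\mu_ih_iS(\cdot,x_i)$ satisfies
$$\langle\alpha p_k+w_k-v_{k-1},\,f-w_k\rangle_S\ge0\qquad(f\in W).\tag{3}$$
Now take a fresh labeled index $I$. If $y_I=h_I$, put $\xi_k=0$. Otherwise put
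$$\xi_k=-\gamma^{-1}\big(y_I\mathbb 1_{y_Iw_k(x_I)<\gamma}+\mu_Ih_I\big)S(\cdot,x_I).$$
Set $v_k=w_k-\alpha\xi_k$. After $m$ iterations, return $\hat\ell\in[-1,1]^n$ with $f_{\hat\ell}=\frac1m\sum_kw_k$.

**Step 3, case (b).** Return a minimizer $\hat\ell$ of $\|f_\ell-g\|_2$ over $\ell\in[-1,1]^n$ with $\|\ell-h\|_1\le2b$.

Summing the batch sizes gives the label counts in Theorem 1. The algorithm solves at most $l$ convex programs in $n$ variables, which we take to be solved exactly.

## 3 Optimality Results

The label counts cannot be reduced, even if the last term of (1) is replaced by any quantity that tends to zero. Fix $l,\gamma,\epsilon,\delta$. Call a possibly randomized learner with output $\hat f$ *successful for $S$* if, for every $P$ and every $\zeta>0$,
$$\liminf_{n\to\infty}\Pr\big[L(\hat f)\le(1+\epsilon)H_{\gamma,\mathcal D}+\zeta\big]\ge1-\delta .$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $\gamma,\epsilon,\delta\in(0,c]$.*

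*(a) For some kernel $S$, every successful learner has $l\ge\frac c\gamma\big(\log\frac1\gamma+\frac1\epsilon\log\frac1\delta\big)$.*

*(b) For some symmetric $S$, every successful learner that outputs $\langle\beta,F_{\mathcal D}(\cdot)\rangle$ with $|\beta|\le2$ has $l\ge c/(\epsilon\gamma)^2$.*

*(c) For some symmetric $S$, every successful learner has $l\ge c/\gamma^2$.*

Thus Theorem 1(a) has the optimal label count in all three parameters. Theorem 1(b) is optimal in $\epsilon$ and $\gamma$ for classifiers of bounded norm. We do not claim that its dependence on $\delta$ is optimal. By part (c), the gap between kernels and indefinite similarities persists for unrestricted predictors.

## 4 Appendix

We use two external inequalities besides standard tools. The first is the Bernstein inequality of Pinelis [12, Theorem 3.4]. Let $X_1,\dots,X_k$ be martingale differences in a separable Hilbert space or in $L_4$, with $\|X_j\|\le M$ and $\mathbb E[\|X_j\|^2\mid\text{past}]\le V$. For $s\ge1$, with probability at least $1-e^{-s}$,
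$$\Big\|\frac1k\sum_jX_j\Big\|\le C\Big(\sqrt{Vs/k}+Ms/k\Big).\tag{4}$$

The second is [4, Theorem 1]. Let $G_1,\dots,G_n$ be functions of independent variables $z_1,\dots,z_n$, with $\mathbb E[G_i\mid z_i]=\mathbb E[G_i\mid(z_j)_{j\ne i}]=0$. Suppose that changing any $z_j$ with $j\ne i$ changes $G_i$ by at most $M$. Then
$$\Big(\mathbb E\Big|\sum_iG_i\Big|^p\Big)^{1/p}\le16pnM\qquad(p\ge2).\tag{5}$$

In the lemmas, the parameters are those of Section 2.3, so $n\ge m\ge t\ge2$. Until the last line of the proof of Theorem 1, the constants $C$ do not depend on $c_0$.

**Lemma 1.** *In case (a), $\operatorname{err}(R(g))\le2H+\|g-f_{\mathbf y}\|_S^2/\gamma$. In case (b), $\operatorname{err}(R(g))\le2H+(2/\gamma)^p\|g-f_{\mathbf y}\|_p^p$ for $p=2,4$.*

*Proof.* In case (a), put $e=g-f_{\mathbf y}$ and $v=f_\ell-f_{\mathbf y}$. The function $f_\ell$ is the projection of $2g$ onto a convex set containing $f_{\mathbf y}$, so $\langle f_{\mathbf y}+2e-v,v\rangle_S\ge0$. By the reproducing property,
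$$\frac1n\sum_i|y_i-\ell_i|\gamma_i=-\langle f_{\mathbf y},v\rangle_S\le2\langle e,v\rangle_S-\|v\|_S^2\le\|e\|_S^2 .$$
Since $\gamma_i\ge\gamma-\gamma\varphi(\gamma_i/\gamma)$, the left side is at least $\gamma\|\mathbf y-\ell\|_1-2\gamma H$. Every mistake of $\operatorname{sign}\ell$ has $|y_i-\ell_i|\ge1$, which proves the claim.

In case (b), a mistake at $i$ implies $\varphi(\gamma_i/\gamma)\ge\frac12$ or $|g(x_i)-f_{\mathbf y}(x_i)|\ge\gamma/2$. Apply Markov's inequality to each alternative. □

The next lemma is the fully supervised bound. It is the argument of [3] combined with (5), and we claim no novelty for it.

**Lemma 2.** *With probability at least $1-3e^{-t}$, $L(f_{\mathbf y})\le(1+\theta)H+Ct/(\theta\gamma n)$.*

*Proof.* Write $z_i=(x_i,y_i)$ and let $P_n$ be the empirical measure. Let $\lambda(z)$ and $\lambda_i(z)$ be the hinge losses at $z$ of $f_{\mathbf y}$ and of $f_{\mathbf y}-\frac1ny_iS(\cdot,x_i)$. They lie in $[0,2/\gamma]$ and differ by at most $1/(\gamma n)$. The function $\bar\lambda=\mathbb E_{\mathcal D}\lambda_i$ does not depend on $i$.

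The variables $G_i=(\lambda_i-\bar\lambda)(z_i)-P(\lambda_i-\bar\lambda)$ satisfy the hypotheses of (5) with $M=4/(\gamma n)$. Apply (5) with $p=t$ and Markov's inequality, and then (4). This gives
$$L(f_{\mathbf y})-H\le(P-P_n)\bar\lambda+\frac{Ct}{\gamma n}\le C\|\bar\lambda\|_{L_2(P)}\sqrt{\frac tn}+\frac{Ct}{\gamma n}.$$
The Doob martingale of $\lambda_1$ in $L_2(P)$ has increments of norm at most $2/(\gamma n)$. So (4) also gives
$$\|\bar\lambda\|_{L_2(P)}\le\|\lambda\|_{L_2(P)}+\frac C\gamma\sqrt{\frac tn}\le\sqrt{\frac{2L(f_{\mathbf y})}\gamma}+\frac C\gamma\sqrt{\frac tn}.$$
Substituting and using the AM–GM inequality yields $L(f_{\mathbf y})-H\le\frac\theta{1+\theta}L(f_{\mathbf y})+Ct/(\theta\gamma n)$. Rearrange. □

**Lemma 3.** *In case (a), put $\Delta=L-\hat L$. With probability at least $1-3e^{-t}$, every $f$ in the Hilbert space of $S$ satisfies*
$$\Delta(f)-\Delta(f_{\mathbf y})\le\frac C\gamma\Big(\|f-f_{\mathbf y}\|_S^2+\frac tn\Big).$$

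*Proof.* Let $f^*=\mathbb E[yS(\cdot,x)]$ and $r_j=2^j\sqrt{t/n}$ for $j\ge0$. Symmetrization, contraction and McDiarmid's inequality give, with probability at least $1-e^{-t-j}$,
$$\sup_{\|f-f^*\|_S\le r_j}|\Delta(f)-\Delta(f^*)|\le\frac{r_j}{\gamma\sqrt n}\big(4+\sqrt{2(t+j)}\big)\le\frac{Cr_j^2}\gamma .$$
A union bound over $j$ yields $|\Delta(f)-\Delta(f^*)|\le C(\|f-f^*\|_S^2+t/n)/\gamma$ for all $f$. Apply this to $f$ and to $f_{\mathbf y}$, and use $\|f_{\mathbf y}-f^*\|_S^2\le Ct/n$, which follows from (4). □

For indefinite similarities we adapt the sampling and change-of-measure arguments of [13, 14] to landmarks taken from the sample itself.

**Lemma 4.** *In case (b), with probability at least $1-e^{-t}$, every $u\in[-2,2]^n$ satisfies*
$$\mathbb E_x\big(|f_u(x)|-3\tau\big)_+\le C\big(\|f_u\|_2^2/\tau+\tau\|u\|_1+\tau^2\big).$$

*Proof.* Consider the pairs $r=2^i\tau<4$ and $s=2^j\tau\le r$ with integers $i,j\ge0$. There are $N\le(1+\log_2(4/\tau))^2$ such pairs. For each, put
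$$k=\big\lceil2(r/s)^2\log(8\cdot3^j/r)\big\rceil,\qquad\Omega=\big(\{1,\dots,n\}\times\{-1,0,1\}\big)^k.$$
For $\omega=((\nu_q,\sigma_q))_{q\le k}\in\Omega$, let $g_\omega=\frac rk\sum_q\sigma_qS(\cdot,x_{\nu_q})$. Let $\pi_\omega$ and $\hat\pi_\omega$ be the population and empirical probabilities of $\{x:|g_\omega(x)|>2s\}$.

Condition on the at most $k$ points named by $\omega$. The other points are i.i.d., so the conditional mean of $e^{-n\hat\pi_\omega}$ is at most $e^{-(n-k)\pi_\omega/2}$. Hence $\mathbb E\,e^{n\pi_\omega/2-n\hat\pi_\omega}\le e^{k/2}$. By Markov's inequality, with probability at least $1-e^{-t}$, all $N$ pairs satisfy
$$\frac1{|\Omega|}\sum_{\omega\in\Omega} e^{n\pi_\omega/2-n\hat\pi_\omega}\le Ne^{t+k/2}.\tag{6}$$

Given $u$, choose the least admissible $r\ge\|u\|_1$. Then $r\le2\|u\|_1+\tau$. Let $Q$ be the law on $\Omega$ with i.i.d. coordinates, each putting mass $|u_\nu|/(nr)$ on $(\nu,\operatorname{sign}u_\nu)$ and spreading the remaining mass evenly over the points $(\nu,0)$. Its density relative to the uniform law is at most $(12/r)^k$. Jensen's inequality and (6) give
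$$\mathbb E_Q\pi_\omega\le2\mathbb E_Q\hat\pi_\omega+\frac2n\Big(k\log\frac{12}r+\frac k2+t+\log N\Big)\le2\mathbb E_Q\hat\pi_\omega+C(r3^{-j}+\tau).$$
The last step uses $n\ge t/\tau^2$, which implies $k/n\le Cr^24^{-j}\log(8\cdot3^j/r)$ and $(t+\log N)/n\le C\tau$.

For every $x$ we have $\mathbb E_Qg_\omega(x)=f_u(x)$, and Hoeffding's inequality gives $Q(|g_\omega(x)-f_u(x)|>s)\le r3^{-j}$. Therefore
$$\Pr_x[|f_u(x)|>3s]\le\mathbb E_Q\pi_\omega+r3^{-j},\qquad\mathbb E_Q\hat\pi_\omega\le\|f_u\|_2^2/s^2+r3^{-j}.$$
Since $\|f_u\|_\infty\le r$, integrating the tail gives
$$\mathbb E_x(|f_u(x)|-3\tau)_+\le\sum_{s=2^j\tau\le r}3s\Big(\frac{2\|f_u\|_2^2}{s^2}+Cr3^{-j}+C\tau\Big)\le C\Big(\frac{\|f_u\|_2^2}\tau+\tau r\Big).\qquad□$$

**Proof of Theorem 1.** First condition on $\mathcal D$. If $\operatorname{err}(h)=\eta$, each summand in (2) has norm at most $2$ and vanishes with probability at least $1-\eta$. By (4), each of the bounds
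$$\|g-f_{\mathbf y}\|^2\le C\Big(\eta+\frac s{|B|}\Big)\frac s{|B|},\qquad|\hat\eta-\eta|\le\frac\eta2+\frac{Cs}{|B|}\tag{7}$$
holds with probability at least $1-e^{-s}$. Here $\hat\eta$ is the fraction of mistakes on $B$. The norm is $\|\cdot\|_S$ in case (a), and either $\|\cdot\|_2$ or $\|\cdot\|_4$ in case (b).

*Analysis of Step 1.* Put $\eta_k=\operatorname{err}(h^k)$. We claim that $\min_k\eta_k\le8H+\gamma$ with probability at least $1-2e^{-t}$.

In case (a), the conditional mean of $\|g-f_{\mathbf y}\|_S^2$ is at most $4\eta_k/|B|\le\gamma\eta_k/4$. Lemma 1 gives $\mathbb E[\eta_{k+1}\mid\text{past}]\le2H+\eta_k/4$. Let $E_k$ be the event that $\eta_0,\dots,\eta_k$ all exceed $8H$. Then
$$\mathbb E[\eta_{k+1}\mathbb 1_{E_{k+1}}]\le\tfrac12\mathbb E[\eta_k\mathbb 1_{E_k}].$$
By Markov's inequality, the claim fails with probability at most $2^{-K}/\gamma\le e^{-t}$.

In case (b), suppose that $k<K$ and $\eta_k\le4^{-k}$. Use (7) with $s=t+k$. Since $4^k\le1/\gamma$, we have $s/|B|\le2^k\gamma^2/C_1\le4^{-k}$. Hence $\|g-f_{\mathbf y}\|_4^2\le C2^{-k}\gamma^2/C_1$. For large $C_1$, Lemma 1 gives
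$$\eta_{k+1}\le2H+\tfrac12 4^{-k-1}\le\max\{4H,4^{-k-1}\}.$$
By induction, either some $\eta_k\le4H$, or $\eta_K\le4^{-K}\le\gamma$. The failure probability is at most $\sum_ke^{-t-k}\le2e^{-t}$. This proves the claim.

Apply the second bound in (7) to each candidate, with $s=t+\log(K+1)$. It shows that the selected labeling has error at most $C(H+\gamma)$.

*Analysis of Step 2.* By (7) with $s=t$ and Lemma 1, with $p=2$ in case (b), the next round produces $h$ with
$$\eta:=\operatorname{err}(h)\le2H+C\theta(H+\gamma)\le C(H+\tau).$$
For large $C_2$, applying (7) to the following batch gives
$$\eta+\tau\le b\le C(H+\tau).\tag{8}$$
It also gives $\|g-f_{\mathbf y}\|_S^2\le Cb\tau$ in case (a), and $\|g-f_{\mathbf y}\|_2^2\le Cb\tau^2$ in case (b). Write $\hat f=f_{\hat\ell}$.

*Analysis of Step 3, case (a).* For large $C_3$ we have $f_{\mathbf y}\in W$. Let $\bar\xi_k$ be the conditional mean of $\xi_k$ just before its index is drawn. In $p_k+\bar\xi_k$, every index with $h_i=y_i$ keeps its term from $p_k$. Every other index has that term replaced by a subgradient of its true loss. Thus $p_k+\bar\xi_k\in\partial\hat L(w_k)$.

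By (3) and the definition of $v_k$,
$$\begin{aligned}2\alpha\langle p_k,w_k-f_{\mathbf y}\rangle_S&\le\|v_{k-1}-f_{\mathbf y}\|_S^2-\|w_k-f_{\mathbf y}\|_S^2,\\2\alpha\langle\xi_k,w_k-f_{\mathbf y}\rangle_S&=\|w_k-f_{\mathbf y}\|_S^2-\|v_k-f_{\mathbf y}\|_S^2+\alpha^2\|\xi_k\|_S^2 .\end{aligned}$$
Summing over $k$ and using the convexity of $\hat L$, we obtain
$$\hat L(\hat f)-H\le\frac{\rho^2}{2\gamma}+\frac\gamma{2m^2}\sum_k\|\xi_k\|_S^2+\frac1m\sum_k\langle\bar\xi_k-\xi_k,w_k-f_{\mathbf y}\rangle_S .$$
We bound the three terms in turn.

- The first is at most $C\theta b$ by the definition of $\rho$.
- We have $\|\xi_k\|_S\le2/\gamma$, and by (7) at most $Cbm$ of the $\xi_k$ are nonzero. So the second is at most $Cb/(\gamma m)\le C\theta b$.
- The third is a martingale average. Since $\|w_k-f_{\mathbf y}\|_S\le2\rho$, its increments are bounded by $8\rho/\gamma$ and have conditional variance at most $16\eta\rho^2/\gamma^2$. By (4) and (8), it is at most $C(\rho/\gamma)(\sqrt{\eta\tau}+\tau)\le C\theta b$.

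Consequently,
$$\hat L(\hat f)\le H+C\theta b,\qquad\|\hat f-f_{\mathbf y}\|_S^2\le4\rho^2\le Cb\tau.\tag{9}$$

*Analysis of Step 3, case (b).* By (8), $\mathbf y$ is feasible. So $u=\hat\ell-\mathbf y$ satisfies
$$\|u\|_1\le4b,\qquad\|f_u\|_2^2\le4\|g-f_{\mathbf y}\|_2^2\le Cb\tau^2.\tag{10}$$

*Passing to the population.* Intersect the events above with the event of Lemma 2 and that of Lemma 3 or 4. The total failure probability is less than $20e^{-t}=\delta$.

Put $a=\epsilon/2$. From the identity $1-(1+a)z=(1+a)(1-z')+(1+a)(z'-z)-a$, all bounded measurable $f,f'$ satisfy
$$L((1+a)f)\le(1+a)L(f')+\frac2\gamma\,\mathbb E_x\Big(|f(x)-f'(x)|-\frac{a\gamma}2\Big)_+.\tag{11}$$
Note that $a\gamma/2=\tau/(4c_0)$.

Suppose first that $H\le\tau$. Then $b\le C\tau$, and (9) or (10) gives $\|\hat f-f_{\mathbf y}\|_\infty\le C\tau$. For small $c_0$, (11) yields $L((1+a)\hat f)\le(1+a)L(f_{\mathbf y})$.

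Suppose now that $H>\tau$, so that $b\le CH$. In case (a), Lemma 3 and (9) give $L(\hat f)\le L(f_{\mathbf y})+C\theta H+Ct/(\gamma n)$, and we apply (11) with $f=f'=\hat f$. In case (b), Lemma 4 and (10) give $\mathbb E_x(|\hat f(x)-f_{\mathbf y}(x)|-3\tau)_+\le C\tau H$, and we apply (11) with $f=\hat f$, $f'=f_{\mathbf y}$ and $c_0\le1/12$.

In every case, using Lemma 2,
$$L((1+a)\hat f)\le(1+a)L(f_{\mathbf y})+C\theta H+\frac{Ct}{\gamma n}\le\Big(1+\frac\epsilon2+Cc_0\epsilon\Big)H+\frac{Ct}{c_0\epsilon\gamma n}.$$
Fixing a sufficiently small $c_0$ proves (1). □

**Proof of Theorem 2.** In each construction, $x$ has a fixed distribution on finitely many integers, called atoms. The label is $y=\sigma(x)$, where the function $\sigma$ is drawn at random, independently of the unlabeled data.

For each $\sigma$, $H_{\gamma,\mathcal D}$ converges in probability to $H^*=L(f^*)$, where $f^*=\mathbb E[yS(\cdot,x)]$. So for any fixed $\zeta>0$ and all large $n$, a successful learner satisfies
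$$\Pr\big[L(\hat f)\le(1+\epsilon)H^*+\zeta\big]\ge1-2\delta,\tag{12}$$
where the probability includes the draw of $\sigma$.

*Part (a).* Take the kernel $S(x,x')=(1-|x-x'|)_+$, which is the identity matrix on the integers. Give the atoms independent uniform signs.

First use two atoms of masses $p=\epsilon\gamma$ and $1-p\ge\gamma$. Then $H^*=p(1-\epsilon)$, so $(1+\epsilon)H^*<p$. With probability at least $\frac12(1-p)^l$, the light atom receives no label and $\sigma\hat f\le0$ there. In that event $L(\hat f)\ge p$. By (12), $(1-p)^l\le4\delta$, and hence
$$l\ge\frac{\log(1/(4\delta))}{2\epsilon\gamma}.$$

Next use $q=\lfloor1/\gamma\rfloor$ atoms of equal mass, so that $H^*=0$. Let $U$ count the atoms that receive no label. If $l\le\frac14q\log q$, then $\mathbb EU\ge qe^{-2l/q}\ge\sqrt q\ge2$. The indicators summed in $U$ are negatively correlated, so Chebyshev's inequality gives $\Pr[U=0]\le1/\mathbb EU\le\frac12$. Thus $L(\hat f)\ge1/q$ with probability at least $\frac14$, contradicting (12). The two lower bounds together prove (a).

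*Parts (b) and (c).* Let $A$ be a $q\times q$ Hadamard matrix, with $q$ a power of two. Use $2q$ atoms of equal mass, and set
$$S=\begin{pmatrix}0&A^{\mathsf T}\\A&0\end{pmatrix}$$
on the atoms and $S=0$ elsewhere. Inner products and norms of functions now refer to the uniform measure on the atoms. The operator $T=S/(2q)$ has norm $\kappa=1/(2\sqrt q)$, and $f^*=T\sigma$.

Choose $q$ so that $\kappa/\gamma\in[16\epsilon,32\epsilon]$ for (b), and $\kappa/\gamma\in[\frac14,\frac12]$ for (c). In both cases $16\epsilon\le\kappa/\gamma\le\frac12$.

Let $\sigma=(\operatorname{sign}G,\operatorname{sign}AG)$, where $G$ is standard Gaussian in $\mathbb R^q$. Each half of $\sigma$ is uniform on $\{-1,1\}^q$. Also $\mathbb E\sigma_j\sigma_{q+k}=\frac2\pi\arcsin(A_{kj}/\sqrt q)$, which gives $\mathbb E\langle\sigma,T\sigma\rangle\ge2\kappa/\pi$. Since $\langle\sigma,T\sigma\rangle\le\kappa$ and $2/\pi>5/8$, we have $\langle\sigma,T\sigma\rangle\ge\kappa/4$ with probability at least $\frac12$. On that event, the inequality $\varphi(z)\le1-z+z^2/4$ gives
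$$H^*\le1-\frac\kappa{4\gamma}+\frac{\kappa^2}{4\gamma^2}\le1-\frac\kappa{8\gamma},\qquad(1+\epsilon)H^*\le1-\frac\kappa{16\gamma}.$$
By (12), for large $n$ we have $L(\hat f)\le1-\kappa/(17\gamma)$ with probability at least $\frac13$.

For (b), write $\hat f=Tv$ on the atoms, where $v(z)=\frac{2q}{\sqrt n}\sum_{j:x_j=z}\beta_j$. If $n_z$ sample points fall on the atom $z$, then
$$\|v\|^2\le2q\max_z(n_z/n)\,|\beta|^2\le9$$
with probability tending to one. Put $\psi=\hat f/(3\kappa)$, and note that $L(\hat f)\ge1-\langle\sigma,\hat f\rangle/\gamma$.

For (c), let $\psi$ be $\hat f/\gamma$ clipped to $[-1,1]$, and note that $L(\hat f)\ge1-\langle\sigma,\psi\rangle$.

In both cases, with probability at least $\frac14$ for large $n$,
$$\|\psi\|\le1\quad\text{and}\quad\langle\sigma,\psi\rangle\ge1/68.\tag{13}$$
Condition on the unlabeled data and on the learner's randomness, which are independent of $\sigma$. Then $\psi$ takes at most $2^l$ values. For each fixed value, Hoeffding's inequality on the two halves of $\sigma$ bounds the probability of (13) by $2e^{-q/136^2}$. Hence $2^{l+1}e^{-q/136^2}\ge\frac14$.

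For small $c$ the number $q$ is large, so $l$ is at least a constant multiple of $q=1/(4\kappa^2)$. The two choices of $\kappa$ give (b) and (c). □
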